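# A Square-Root Law for Justified Envy in Pareto Efficient Matching with Acquaintance Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In school choice, Pareto efficiency cannot always be achieved without justified envy. Takeshima et al. (2025) proposed counting only envy between acquainted students. They showed that if the acquaintance graph has degeneracy $d$, serial dictatorship can ensure that each student is envied by at most $d$ acquaintances or, alternatively, envies at most $d$ of them. We determine how far these guarantees can be improved, in the worst case over unrestricted preferences. For envy received, we prove a lower bound of $d+1-\tau(d+1)$ on every graph of degeneracy $d$, where $\tau(n)$ is the integer nearest to $\sqrt{2n}$. A new mechanism, for which we do not claim strategyproofness, meets this bound on complete graphs. Hence, in ordinary school choice with $n$ students, the optimal guarantee is exactly $n-\tau(n)$. Every integer between the lower bound and $d$ is the optimum for some graph of degeneracy $d$, and computing the optimum for a given graph is NP-hard. For envy felt, in contrast, we give an efficiently computable exact formula for every graph, whose value is $d-1$ or $d$. We also determine which positive bounds on the two kinds of envy are jointly achievable on forests. Finally, we show that Pareto efficiency can force justified envy in all but $O(n^{3/2}\log n)$ pairs of students.

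## 1 Introduction

Centralized two-sided matching is widely used to assign students to schools, and its outcomes are judged mainly by efficiency and fairness. A matching is *Pareto efficient (PE)* if no student can be made better off without harming another. A student has *justified envy* toward another student if she prefers that student's school and has higher priority there. Deferred acceptance [7] removes all justified envy, but already with three students there are markets in which every PE matching contains some [13, 3].

It is therefore natural to ask how much envy efficiency requires. Takeshima, Kimura, Kuroki, Wakasugi and Yokoo [14] study this question when only envy between neighbors in a *student acquaintance graph* $G$ matters. A matching is *locally EF-$\ell$* if each student has justified envy toward at most $\ell$ neighbors. It is *locally ERF-$\ell$* if each student receives justified envy from at most $\ell$ neighbors. They argue that the second requirement is the more important one in school choice.

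If $G$ has degeneracy at most $d$, in particular if it has treewidth $d$, they achieve either property at level $d$ by serial dictatorship. Their impossibility theorems, however, use three students and exclude only level $0$. This leaves open whether a mechanism that consults the schools' priorities can do far better on a given graph.

We answer this question for unrestricted preferences. Let $\mathrm{erf}(G)$ and $\mathrm{ef}(G)$ be the least levels of local ERF and local EF that are compatible with PE in every market on $G$. Let
$$\tau(n)=\min\{t\in\mathbb{Z}_{>0} : t(t+1)/2\ge n\}=\lfloor\sqrt{2n}+1/2\rfloor .$$
Our main result is that **every** graph of degeneracy $d$ satisfies
$$\mathrm{erf}(G)\ \ge\ d+1-\tau(d+1)\ \ge\ d-\sqrt{2d}.$$
So no mechanism improves on the level $d$ by more than $\sqrt{2d}$, on any graph.

An improvement of this size is sometimes possible. We design a mechanism that meets the bound on every complete graph, where local envy is ordinary justified envy. This gives
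$$\mathrm{erf}(K_n)=n-\tau(n).$$
The three-student impossibility is the case $n=3$. We further show that every integer between our lower bound and $d$ occurs, and that computing $\mathrm{erf}(G)$ is NP-hard.

Envy felt behaves differently, although its definition is symmetric. We prove that $\mathrm{ef}(G)$ equals a simple graph parameter $p(G)\in\{d-1,d\}$, and that a strategyproof mechanism attains it. In particular, $\mathrm{ef}(K_n)=n-2$ for $n\ge2$.

The two guarantees cannot in general be combined. On a tree each is achievable at level $1$, but achieving levels $a$ and $b$ together requires $a+b\ge\Delta-1$, where $\Delta$ is the maximum degree.

Finally, unavoidable envy need not be confined to a few students. In some markets, every PE matching has justified envy in all but $O(n^{3/2}\log n)$ of the $\binom n2$ pairs, and this is tight up to the logarithm. Table 1 lists the per-student results.

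**Table 1.** Levels compatible with PE in every market, for unrestricted preferences.

| requirement | graph | guarantee in [14] | this paper |
|---|---|---|---|
| local ERF | degeneracy $d$ | $d$ | at least $d+1-\tau(d+1)$ [Thm 4] |
| ERF | $K_n$, $n\ge2$ | $n-2$ | exactly $n-\tau(n)$ [Thm 9] |
| local EF | degeneracy $d$ | $d$ | exactly $p(G)$ [Thm 11] |
| local EF-$a$ and ERF-$b$, with $a,b\ge1$ | forest | not treated | iff $a+b\ge\Delta-1$ [Thm 12] |

### 1.1 Related work

The closest work is [14], whose model we adopt. The level $n-2$ in Table 1 follows from its Theorem 14, applied to the tree decomposition with one bag.

EF-$\ell$ is due to Cho et al. [6]. They use cyclic preferences with reversed priorities to show that nonwastefulness is incompatible with EF-$(n-2)$ under distributional constraints. Our Theorem 5 also uses cyclic preferences, but it needs only ordinary quotas.

Wakasugi et al. [15] determine when bounds on envy received are compatible with relaxed nonwastefulness under hereditary constraints. They trace the ERF notion to a 2024 paper of theirs. Hamdan [9] measures a violation by the gap between two priority ranks and shows that PE requires tolerating a gap of $n-2$. Abdulkadiroğlu and Grigoryan [1] study envy minimization among efficient matchings of a given market. To our knowledge, the worst-case levels in Table 1 were not known even for complete graphs.

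Several of our tools have antecedents. Lemma 3 adapts the partition argument of Lovász [11], and Theorem 5 uses the parking argument of Konheim and Weiss [10]. Algorithm 1 resembles the adaptive Boston mechanism [12], except that only selected schools admit a student in each round. Serving two students together appears in [14] and in bipolar serial dictatorships [4]. Our hardness proof uses a link between Hamiltonicity and partitions of line graphs that also appears in Bonamy et al. [5].

## 2 Model

### 2.1 Matching market with acquaintance graphs

A market consists of a set $I$ of $n$ students, a finite set $S$ of schools with quotas, a simple graph $G=(I,E)$, and preferences. Each student $i$ has a strict preference $\succ_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. The schools she ranks above $\emptyset$ are *acceptable* to her. Each school $s$ has a strict preference, or priority order, $\succ_s$ over $I$.

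A *matching* $Y$ gives each student an assignment $Y(i)\in S\cup\{\emptyset\}$ and respects the quotas. The model of [14] also allows some student–school contracts to be absent. Our mechanisms cover that case by treating such a school as unacceptable to the student.

The *degeneracy* of $G$ is the largest minimum degree of a nonempty subgraph. It is at most the treewidth. We need the following refinement.

**Definition 1 (pair-degeneracy).** An *$\ell$-witness* is a nonempty subgraph of minimum degree at least $\ell$ in which no two vertices of degree exactly $\ell$ are adjacent. The *pair-degeneracy* $p(G)$ is the largest $\ell\ge0$ for which $G$ has an $\ell$-witness.

A subgraph of minimum degree $d\ge1$ is a $(d-1)$-witness. Hence $p(G)\in\{d-1,d\}$ when $G$ has degeneracy $d$.

### 2.2 Desirable properties for matchings

A matching is *PE* if no other matching is weakly better for all students and strictly better for one. A mechanism is *strategyproof (SP)* if no student can ever gain by misreporting her preference.

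**Definition 2 (local envy [14]).** Student $i$ has *justified envy* toward $j$ in $Y$ if $s=Y(j)$ is a school, $s\succ_i Y(i)$, and $i\succ_s j$. We then simply say that $i$ *envies* $j$. The matching is *locally EF-$\ell$* if every student envies at most $\ell$ of her neighbors. It is *locally ERF-$\ell$* if every student is envied by at most $\ell$ of her neighbors. On a complete graph we omit "locally".

**Definition 3 (envy numbers).** $\mathrm{ef}(G)$ is the least $\ell$ such that every market with graph $G$ has a PE and locally EF-$\ell$ matching. $\mathrm{erf}(G)$ is defined in the same way from local ERF-$\ell$.

*Serial dictatorship (SD)* serves the students in the order of a *master-list*. Each student takes her *favorite*: the best acceptable school with a remaining seat, or $\emptyset$ if there is none. The following facts are standard (see [2]).

**Lemma 1.** *(a) The output of SD is PE. (b) In it, no student envies a later student. (c) If all quotas are one, every PE matching is the output of SD for some master-list.*

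*Proof.* For (a), take any other matching. The first student on the list whose assignment differs is worse off in it. For (b), the later student's school still had a seat when the earlier student chose.

For (c), let $Y$ be PE. Nobody prefers $\emptyset$ or a vacant school to her assignment, and the relation "$i$ prefers $Y(j)$ to $Y(i)$" has no cycle. List $j$ before $i$ whenever this relation holds. By induction, each student $i$ then chooses $Y(i)$. ∎

Theorems 18 and 19 of [14] give $\mathrm{erf}(G)\le d$ and $\mathrm{ef}(G)\le d$ for graphs of degeneracy $d$.

## 3 Impossibility results

In this section, we construct markets in which every PE matching has one of the following defects:

- some student is envied by many neighbors (Theorem 4);
- some student envies many neighbors (Theorem 5);
- a given student of large degree suffers one of these two problems (Theorem 6);
- almost all pairs of students are involved in envy (Theorem 7).

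None of these results assumes strategyproofness. Students not mentioned in a construction find every school unacceptable, and unspecified priorities are arbitrary.

### 3.1 Envy received

We first turn a partition of the students into a market.

**Lemma 2.** *Let $U\subseteq I$ be nonempty and linearly ordered, and partition it into possibly empty parts $U_1,\dots,U_t$. For $i\in U_j$, let $A(i)$ consist of the neighbors of $i$ in $U$ that lie outside $U_j$ or precede $i$. If*
$$|A(i)|\ge \ell+j-1\qquad\text{for all } j \text{ and all } i\in U_j,$$
*then $\mathrm{erf}(G)\ge\ell$.*

*Proof.* Take schools $s_1,\dots,s_t$ of quota one, all acceptable to the students of $U$.

- A student in $U_j$ ranks $s_j$ first, followed by the other schools in increasing order of index.
- School $s_j$ ranks the students outside $U_j$ first, followed by those of $U_j$ in the given order.

Let $Y$ be PE. By Lemma 1(c), some student of $U$ gets her first choice. Let $j$ be the **largest** index such that $s_j$ is held by a member of $U_j$, and call this student $i$.

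Every $h\in A(i)$ satisfies $h\succ_{s_j}i$. If $h$ does not envy $i$, she therefore holds a school $s_r$ that she prefers to $s_j$. Either $r<j$, or $s_r$ is her first choice. In the second case $h\in U_r$, so $r<j$ by the maximality of $j$. Only $j-1$ students hold schools of index less than $j$. Hence at least $|A(i)|-(j-1)\ge\ell$ neighbors envy $i$. ∎

**Example 1.** Split six mutually acquainted students into parts of sizes $3,2,1$. Their preferences are $s_1s_2s_3$, $s_2s_1s_3$ and $s_3s_1s_2$, respectively. A student in $U_j$ has $j+2$ neighbors outside her part. So in every PE matching, some student is envied by at least three others.

We next show that every graph of large minimum degree has a suitable partition.

**Lemma 3.** *Let $H$ have minimum degree at least $d$, and let $t=\tau(d+1)$. The vertices of $H$ can be partitioned into $U_1,\dots,U_t$ so that each $i\in U_j$ has at least $d-t+j$ neighbors outside $U_j$.*

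*Proof.* Choose a partition minimizing $\sum_{j}\bigl(e(U_j)+j|U_j|\bigr)$, where $e(U_j)$ is the number of edges inside $U_j$. Fix $i\in U_j$. Let $D\ge d$ be her degree, and let $n_r$ be the number of her neighbors in $U_r$.

Moving $i$ to $U_r$ cannot decrease the objective, so $n_j+j\le n_r+r$ for all $r$. Summing over $r$ gives
$$t(n_j+j)\le D+t(t+1)/2 .$$
Suppose that $D-n_j<d-t+j$, that is, $n_j+j\ge D-d+t+1$. Then
$$D\ \ge\ t(D-d)+t(t+1)/2\ \ge\ (D-d)+(d+1),$$
a contradiction. ∎

**Theorem 4.** *Every graph $G$ of degeneracy $d$ satisfies $\mathrm{erf}(G)\ge d+1-\tau(d+1)\ge d-\sqrt{2d}$. The bound is forced by a market with only $\tau(d+1)$ schools, each of quota one.*

*Proof.* Let $t=\tau(d+1)$. Apply Lemma 3 to a subgraph of minimum degree $d$, and then Lemma 2 with any order and $\ell=d+1-t$. The minimality of $t$ gives $t(t-1)/2\le d$, so $t-1\le\sqrt{2d}$. ∎

### 3.2 Envy felt

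The market above leaves most students unmatched. To force a large amount of envy felt, we instead leave exactly one participating student unmatched.

**Theorem 5.** *Every graph $G$ satisfies $\mathrm{ef}(G)\ge p(G)$.*

*Proof.* We may assume $\ell=p(G)\ge1$. Let $H$ be an $\ell$-witness. Number its students $0,1,\dots,m$ so that those of degree $\ell$ in $H$ come first. Take schools $s_1,\dots,s_m$ of quota one. For $1\le j\le m$, the preferences are
$$
\begin{aligned}
j&:\ s_j\succ s_{j+1}\succ\dots\succ s_m\succ s_1\succ\dots\succ s_{j-1}\succ\emptyset,\\
s_j&:\ j+1\succ\dots\succ m\succ 0\succ1\succ\dots\succ j .
\end{aligned}
$$
Student $0$ has the same preference as student $1$. Let $Y$ be PE. By Lemma 1(c) it is an output of SD, so exactly one student $u$ of $H$ is unmatched.

We claim that the holder of $s_j$ has index at most $j$. Suppose instead that student $k$ takes a school of index less than $k$. At her turn, $s_k,\dots,s_m$ are all taken. Let $s_r$ be the vacant school of largest index at that moment, so $1\le r<k$. Every student of index at most $r$ prefers $s_r$ to each of $s_{r+1},\dots,s_m$. These $m-r$ schools were therefore taken by students in $\{r+1,\dots,m\}\setminus\{k\}$. There are only $m-r-1$ such students, which proves the claim.

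Now let $h$ hold $s_j$, so $h\le j$. School $s_j$ ranks $u$ above $h$ if $u<h$ or $u>j$. Thus $u$ envies $h$ unless $h<u\le j$. There is no such exception if $u=0$. If $u\ge1$, the claim shows that students $u+1,\dots,m$ hold all but one of $s_u,\dots,s_m$, so there is at most one exception.

Hence $u$ envies every student of larger index and all but at most one student of smaller index. If $u$ has degree $\ell$ in $H$, then all her neighbors in $H$ have larger index, and she envies all $\ell$ of them. Otherwise she has at least $\ell+1$ neighbors in $H$ and envies at least $\ell$. ∎

### 3.3 Both kinds of envy

**Theorem 6.** *Let $G$ have maximum degree $\Delta$, and let $a,b\ge0$ be integers with $a+b\le\Delta-2$. Some market on $G$ has no PE matching that is both locally EF-$a$ and locally ERF-$b$.*

*Proof.* Choose a student $v$ and $a+b+2$ of her neighbors. School $s$ has quota one and ranks $v$ last. School $x$ has quota $a+1$ and ranks $v$ first. Student $v$ has the preference $s\succ x\succ\emptyset$, and the chosen neighbors have $x\succ s\succ\emptyset$.

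A PE matching fills all seats. Student $v$ does not hold $x$, since she and the holder of $s$ would both gain by swapping. If $v$ holds $s$, then $b+1$ neighbors are unmatched and envy her. If $v$ is unmatched, she envies the $a+1$ neighbors at $x$. ∎

### 3.4 Total envy

Call a pair of students *quiet* if neither envies the other.

**Theorem 7.** *For every $n\ge2$, there is a market with $n$ students and $n$ schools of quota one in which every PE matching has only $O(n^{3/2}\log n)$ quiet pairs.*

*Proof.* Let $\rho(i,s)$ be the number of students that $s$ ranks below $i$, and put $\lambda_k=3n\ln n/k$. We first find priorities with the following property:

$(*)$ For all $k\ge1$, any $k$ students and any $k$ schools include a student $i$ and a school $s$ with $\rho(i,s)<\lambda_k$.

Draw the priority orders independently and uniformly at random. For $k$ fixed students and one school, the probability that all $k$ values of $\rho$ are at least $\lambda_k$ is at most $e^{-k\lambda_k/n}=n^{-3}$. So $(*)$ fails with probability at most $\sum_{k=1}^n n^{2k}n^{-3k}<1$. Fix priorities satisfying $(*)$.

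Split the schools into ordered tiers of size $t=\lceil\sqrt n\ln n\rceil$, where the last tier may be smaller. All schools are acceptable, and all students prefer earlier tiers. Within a tier, student $i$ prefers schools with smaller $\rho(i,s)$, with ties broken arbitrarily.

Let $Y$ be PE. It is an output of SD, so everyone is matched. Write $\rho(i)=\rho(i,Y(i))$. Among the students assigned to one tier, take $2k-1$ with the largest values of $\rho(i)$, and arrange them in master-list order. The schools of the last $k$ were all available when each of the first $k$ chose. So $\rho(i,s)\ge\rho(i)$ for each of those students $i$ and schools $s$. By $(*)$, the $(2k-1)$-th largest value of $\rho(i)$ in the tier is less than $\lambda_k$. The values in one tier therefore sum to at most $2\sum_{k\le n}\lambda_k=O(n\log^2n)$.

A student in a later tier than $i$ envies $i$, unless she is one of the $\rho(i)$ students whom $Y(i)$ ranks below $i$. At most $nt/2$ pairs lie within a tier. Hence the number of quiet pairs is at most
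$$nt/2+\lceil n/t\rceil\cdot O(n\log^2 n)=O(n^{3/2}\log n).$$
∎

## 4 New mechanisms

In this section, we give two mechanisms that match the lower bounds of Section 3. The first shows that Theorem 4 is tight on complete graphs and that Theorem 7 is tight up to the logarithm. The second shows that Theorem 5 is tight on all graphs and that Theorem 6 is tight on forests when $a,b\ge1$.

### 4.1 ERF-$(n-\tau(n))$ and PE mechanism for complete graphs

A student who receives her favorite can be protected from envy in two ways. If many students share that favorite, we can choose the one with the highest priority. If the favorites are diverse, we can serve many students at once. Algorithm 1 balances these two effects.

> **Algorithm 1. Staircase mechanism**
>
> 1. Initially, all students are unserved.
> 2. Serve every unserved student whose favorite is $\emptyset$, leaving her unmatched. Stop if all students are served.
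> 3. Group the unserved students by their favorite school. Let the group sizes be $g_1\ge g_2\ge\dots\ge g_c\ge1$.
> 4. Choose $r\le c$ maximizing $r+g_r-1$. In each of the first $r$ groups, assign the group's school to the member with the highest priority there.
> 5. Go to Step 2.

**Theorem 8.** *In every market with $n$ students, the staircase mechanism outputs in polynomial time a PE matching in which each student is envied by at most $n-\tau(n)$ students. This matching has at least $(\sqrt2/3-o(1))\,n^{3/2}$ quiet pairs.*

*Proof.* Each round serves at least one student. The students served in Step 4 receive distinct schools, so each would also receive her favorite if they were served one at a time. The output is thus an output of SD, and it is PE.

Consider a round with $u$ unserved students in Step 3, and let $\mu=r+g_r-1$. By the choice of $r$, we have $g_j\le\mu+1-j$ for all $j\le c$. Hence $c\le\mu$ and $u\le\mu(\mu+1)/2$, so $\mu\ge\tau(u)$.

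Let $i$ be served in Step 4 of this round. Students served earlier do not envy her. Among the $u$ students, neither do the members of her own group, who number at least $g_r$ including herself. Nor do the other $r-1$ students served in this step. So at most $u-\mu\le u-\tau(u)$ students envy her. Since $\tau(u+1)\le\tau(u)+1$, the function $u-\tau(u)$ is nondecreasing. This proves the first bound.

For the second bound, Step 4 creates a quiet pair for every two students it serves, and for each served student together with each other member of her group. The number of these pairs is at least
$$\binom r2+r(g_r-1)\ \ge\ r\cdot\frac{\tau(u)-1}{2}.$$
A student served in Step 2 forms a quiet pair with every later student. Each pair is counted only when its earlier member is served. So the $v$-th student from the end of the master-list accounts for at least $(\tau(v)-1)/2$ quiet pairs. Summing over $v\le n$ gives the bound. ∎

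**Theorem 9.** *For all $n\ge1$, $\mathrm{erf}(K_n)=n-\tau(n)$. For all $d\ge1$, the values of $\mathrm{erf}$ on graphs of degeneracy $d$ are exactly the integers from $d+1-\tau(d+1)$ to $d$.*

*Proof.* The graph $K_n$ has degeneracy $n-1$, so the first statement follows from Theorems 4 and 8.

Next, consider $K_{d,d+1}$. Let $U_1$ be its larger side and $U_2$ its smaller side. Students in these sides have degrees $d$ and $d+1$, respectively. By Lemma 2, every graph containing $K_{d,d+1}$ has $\mathrm{erf}\ge d$.

Start from $K_{d+1}$ together with $2d+1$ isolated vertices. This graph has $\mathrm{erf}=d+1-\tau(d+1)$, since the isolated students can be served last. Add the edges of $K_{d,d+1}$ on the isolated vertices, one at a time. The degeneracy stays equal to $d$, each edge raises $\mathrm{erf}$ by zero or one, and the final value is $d$. So all the stated values occur. Theorem 4 and the bound $\mathrm{erf}(G)\le d$ exclude all others. ∎

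### 4.2 Optimal locally EF mechanism with SP and PE for general graphs

Fix an ordered partition of the students into *blocks* of size one or two. *Paired SD* serves the blocks in this order. If the two members of a block have the same favorite school, the one with higher priority there chooses first. Otherwise each member receives her favorite.

**Lemma 10.** *Paired SD is SP and PE. In its output, a student can envy only students in earlier blocks.*

*Proof.* The output is an output of SD. By Lemma 1, it is PE and nobody envies a student in a later block. Within a block, a student misses her favorite only when her partner has higher priority there and takes its last seat. So there is no envy within a block.

Each student receives her best option among those available when her block is reached, with one exception. Her partner's favorite is excluded if it has one seat left and the partner has higher priority there. This menu does not depend on her own report, so the mechanism is SP. ∎

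**Theorem 11.** *Every graph $G$ satisfies $\mathrm{erf}(G)\le\mathrm{ef}(G)=p(G)$. The value $p(G)$ is computable in polynomial time, and local EF-$p(G)$ is achieved by an SP and PE mechanism.*

*Proof.* Let $p=p(G)$. Since $G$ has no $(p+1)$-witness, every nonempty induced subgraph has a vertex of degree at most $p$ or two adjacent vertices of degree $p+1$. Repeatedly delete such a vertex or pair, and make it a block. Each student has at most $p$ neighbors in blocks deleted after hers.

By Lemma 10, paired SD is locally ERF-$p$ in the order of deletion, and locally EF-$p$ in the reverse order. Together with Theorem 5, this proves the formula.

To test for an $\ell$-witness, repeatedly delete a vertex of degree less than $\ell$ or two adjacent vertices of degree $\ell$. If a nonempty graph remains, it is an $\ell$-witness. Conversely, no vertex of an $\ell$-witness $H$ is ever deleted. The first such vertex would have current degree exactly $\ell$, so all its current edges would lie in $H$. Its partner would then be an adjacent vertex of degree $\ell$ in $H$, a contradiction. ∎

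**Theorem 12.** *Let $G$ be a forest of maximum degree $\Delta$, and let $a,b\ge1$ be integers. Every market on $G$ has a PE matching that is both locally EF-$a$ and locally ERF-$b$ if and only if $a+b\ge\Delta-1$. In that case, an SP mechanism finds one.*

*Proof.* Necessity is Theorem 6. For sufficiency, root each tree. Working downward, pair each vertex that is still unpaired with one of its children, if it has any. The remaining vertices have degree at most one and form singleton blocks. Each student thus has at most $a+b$ neighbors outside her block.

Working downward again, orient the edges between blocks so that every vertex has at most $a$ incoming and at most $b$ outgoing edges. This is possible because $a,b\ge1$ and at most one edge at a vertex is already oriented when we reach it.

Contracting the blocks yields an oriented forest, which has a topological order. In this order, each student has at most $a$ neighbors in earlier blocks and at most $b$ in later blocks. Lemma 10 completes the proof. ∎

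## 5 Hardness of computing the optimal level of local ERF

In this section, we show that $\mathrm{erf}(G)$, unlike $\mathrm{ef}(G)$, has no efficiently computable formula unless P = NP. The input here is only a graph. This distinguishes the problem from the one in Theorem 4 of [14], whose input is an entire market.

**Theorem 13.** *Deciding whether $\mathrm{erf}(G)\ge3$ is NP-hard, even for graphs of maximum degree five.*

*Proof.* Deciding whether a 3-connected cubic graph $H$ is Hamiltonian is NP-complete [8]. Given $H$, we build $G$ as follows.

For an edge $e=xy$ of $H$, arrange eleven copies of $H-e$ in a ring. Join $y$ in each copy to $x$ in the next. Call the resulting cubic graph $R_e$, and let $f=uv$ be one of the joining edges. The graph $R_e-\{u,v\}$ is connected.

Let $G_e$ consist of four copies of the line graph of $R_e$, together with one student $z_e$ adjacent to the four copies of $f$. Let $G$ be the disjoint union of all the graphs $G_e$. Its maximum degree is five.

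**First, suppose that $H$ has a Hamiltonian cycle**, and let $e$ be one of its edges. Then $R_e$ has a Hamiltonian cycle through $f$. Let $U_1$ consist of the edges of this cycle in all four copies. In each copy, order them along the cycle, starting from $f$. Let $U_2$ be the rest of $G_e$. We check the hypothesis of Lemma 2 with $\ell=3$.

- Every student in $U_2$, including $z_e$, has four neighbors in $U_1$.
- Each copy of $f$ has three neighbors in $U_2$.
- Every other student in $U_1$ has two neighbors in $U_2$ and a preceding neighbor in $U_1$.

Hence $\mathrm{erf}(G)\ge3$.

**Second, suppose that $H$ is not Hamiltonian.** We note that the vertices of $R_e-\{u,v\}$ cannot be partitioned into four or fewer paths. Otherwise, one of the nine copies of $H-e$ that avoid $u$ and $v$ contains no end of a path. That copy is attached by only two edges, so one path traverses all of it from $x$ to $y$. Adding $e$ gives a Hamiltonian cycle of $H$.

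Given any market on $G$, we construct a master-list whose output is locally ERF-2. We serve the copies of the line graphs one after another, and the students $z_e$ last. The students $z_e$ then receive no local envy.

Consider one copy, and let $U\ne\emptyset$ be its set of unserved students, viewed as edges of $R=R_e$. A student whose favorite is $\emptyset$ can be served immediately. So assume there is none, and color each member of $U$ by her favorite school.

For $g\in U$, let $A(g)$ consist of the neighbors of $g$ in $U$ that either have a different color, or have the same color and higher priority at that school. Call a nonempty set $W\subseteq U$ *safe* if its colors are distinct and each $g\in W$ satisfies
$$|A(g)\setminus W|\le2 \ \text{ if } g\neq f,\qquad |A(g)\setminus W|\le1\ \text{ if } g=f.$$
If a safe set is served next, all its members receive their favorites. A member $g$ can then be locally envied only by $A(g)\setminus W$ and, if $g=f$, by $z_e$. It therefore suffices to show that a safe set always exists. Suppose there is none.

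Let $w\notin\{u,v\}$ be a vertex of $R$. If exactly one edge at $w$ lies in $U$, that edge is safe by itself. If exactly two do, they form a safe pair when their colors differ, and otherwise the one of higher priority is safe by itself. So $w$ meets zero or three edges of $U$. Since $R-\{u,v\}$ is connected, either $U=\{f\}$ or $U$ contains every edge other than $f$. In the first case $U$ is safe, so the second case holds.

If the three edges at such a vertex $w$ have distinct colors, they form a safe set. If they have one color, the one of highest priority is safe by itself. So exactly two of them share a color, and we *link* these two at $w$. Each edge is linked at most once at each end. The links thus join the edges into monochromatic chains, which may be open or closed.

Take a chain with at least two edges, and let $g$ be its edge of highest priority at their common school. If $g$ were linked at both ends, it would be safe by itself. So the chain is open and $g$ has an unlinked end $w$.

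Suppose that $w\notin\{u,v\}$. The other two edges at $w$ are then linked, and their color differs from that of $g$. Let $h$ be the one of higher priority. Each of $g$ and $h$ has at most four neighbors in $U$. One of them is the other member of $\{g,h\}$, and another has the same color and lower priority. So $\{g,h\}$ is safe, a contradiction.

Hence $g$ is one of the four edges adjacent to $f$, and there are at most four chains with two or more edges. Every vertex of $R-\{u,v\}$ carries exactly one link, and the link vertices of one chain form a path. This partitions the vertices of $R-\{u,v\}$ into at most four paths, which we have excluded. Therefore $\mathrm{erf}(G)\le2$. ∎

## 6 Discussions and concluding remarks

We have determined how far the degeneracy guarantees of [14] can be improved under unrestricted preferences. For envy felt, at most one unit can be saved, and pair-degeneracy tells exactly when. For envy received, at most $\tau(d+1)-1$ units can be saved, and complete graphs allow exactly this saving.

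Lemma 2 also shows that the ERF guarantees of [14], viewed as functions of the treewidth $k$ alone, are optimal for every $k\ge1$. For general preferences, $K_{k,k+1}$ has treewidth $k$ and requires level $k$.

For single-peaked preferences, take students $1,\dots,2k$, adjacent when they differ by at most $k$. Apply Lemma 2 with $U_1$ ordered as $k,\dots,1$ and $U_2$ ordered as $k+1,\dots,2k$. Then $|A(i)|=k$ for all $i$, so level $k-1$ is required. The two schools may be taken to rank the students in decreasing and increasing order. Both orders are single-peaked, in the sense of [14], on the width-$k$ decomposition with bags $\{j,\dots,j+k\}$, $1\le j\le k$.

Three questions remain open. The first concerns incentives. Paired SD is strategyproof and achieves ERF-$(n-2)$, but we do not know whether any SP and PE mechanism comes close to $n-\tau(n)$. The second is to extend Theorem 12 beyond forests. The third is whether the logarithmic factor in Theorem 7 is necessary.

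## References

[1] A. Abdulkadiroğlu and A. Grigoryan. Efficient and envy minimal matching. SSRN 3646475, 2021.

[2] A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 66(3), 1998.

[3] A. Abdulkadiroğlu and T. Sönmez. School choice: A mechanism design approach. *American Economic Review*, 93(3), 2003.

[4] A. Bogomolnaia, R. Deb, and L. Ehlers. Strategy-proof assignment on the full preference domain. *Journal of Economic Theory*, 123, 2005.

[5] M. Bonamy, K. K. Dabrowski, C. Feghali, M. Johnson, and D. Paulusma. Independent feedback vertex set for $P_5$-free graphs. *Algorithmica*, 81, 2019.

[6] S.-H. Cho, K. Kimura, K. Liu, K. Liu, Z. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Fairness and efficiency trade-off in two-sided matching. In *AAMAS*, 2024.

[7] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

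[8] M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, 5(4), 1976.

[9] A. Hamdan. Very justified envy. arXiv:2609.07682, 2026.

[10] A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14(6), 1966.

[11] L. Lovász. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica*, 1, 1966.

[12] T. Mennle and S. Seuken. Trade-offs in school choice: Comparing deferred acceptance, the naive and the adaptive Boston mechanism. Working paper, 2014.

[13] A. E. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 7(4), 1982.

[14] R. Takeshima, K. Kimura, A. Kuroki, T. Wakasugi, and M. Yokoo. A new relaxation of fairness in two-sided matching respecting acquaintance relationships. arXiv:2508.15296, 2025.

[15] T. Wakasugi, Z. Sun, K. Kimura, and M. Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134, 2026.
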